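\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=1in]{geometry}

\newtheorem{thm}{Theorem}
\newtheorem{prop}[thm]{Proposition}
\newtheorem{lem}[thm]{Lemma}
\newtheorem{cor}[thm]{Corollary}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Eh}{\widehat{\mathbb{E}}}
\newcommand{\LL}{\mathbb{L}}
\newcommand{\CE}{\mathrm{CE}}
\newcommand{\eps}{\varepsilon}
\newcommand{\ph}{\hat\pi}
\newcommand{\pt}{\tilde\pi}
\newcommand{\cA}{\mathcal{A}}
\newcommand{\cM}{\mathcal{M}}
\newcommand{\cD}{\mathcal{D}}
\newcommand{\cS}{\mathcal{S}}

\title{Portfolio optimization under the Heston--Nandi GARCH model with exact self-financing: closed-form expansions for small variance}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
This paper treats the portfolio problem of a power utility investor in the Heston--Nandi GARCH model without the approximation of the self-financing condition on which the known closed-form solution rests. Let $T$ be the number of periods and $\eps$ the long-run variance per period. We assume that $\eps$ is small, comparable to the initial variance, and at most a fixed multiple of the speed of mean reversion. Under an explicit moment condition, a closed-form deterministic strategy has a wealth-equivalent loss (WEL) of $O(T\eps^3)$, uniformly in $T$. If its weights stay away from $0$ and $1$, an explicit correction, affine in the current variance, lowers the loss to $O(T\eps^5)$, and polynomial corrections reach every order. In that case we also find the leading term of the loss of the best deterministic strategy, which shows that the exponent $3$ is sharp. For relative risk aversion above one and a horizon of a bounded number of mean-reversion times, the upper bounds hold without the moment condition, provided the investor keeps a cash reserve that is smaller than any power of $\eps$. With neither safeguard, the WEL of the known solution can tend to $100\%$.
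\end{abstract}

\section{Introduction}

Multi-period expected utility theory began with Mossin (1968) and Samuelson (1969) in discrete time and with Merton (1969) in continuous time. Explicit solutions with stochastic volatility were first found in continuous time; see Kraft (2005) for the Heston model and Escobar-Anel, Kschonnek and Zagst (2023) for its version with allocation constraints. Discrete time is harder because the log return of a portfolio is not linear in the log returns of its assets.

One line of research removes this obstacle by a second-order approximation of log wealth, in the manner of Campbell and Viceira (1999). Escobar-Anel, Gollart and Zagst (2022), henceforth EGZ, solve the resulting problem in the GARCH model of Heston and Nandi (2000), or HN-GARCH model. Their main theorem gives a deterministic optimal strategy for the utility $V^\gamma/\gamma$ with $\gamma<0$. The method has been extended to non-Gaussian innovations and to consumption (Escobar-Anel, Spies and Zagst, 2021, 2024) and to several assets (Escobar-Anel, Yang and Zagst, 2025). These results concern the approximated wealth process. EGZ show by simulation that it is close to true wealth along their strategy, but this does not bound what another strategy could earn in the true market.

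A second line keeps the exact wealth dynamics. Rogers (2001) expands the problem in the rebalancing interval when prices follow a geometric Brownian motion. Convergence to a continuous-time problem without short sales or borrowing is studied by Temme (2011), B\"auerle, Urban and Veraart (2012) and Kardaras and Platen (2013). We know of no earlier expansion or error bound for the exact problem under GARCH dynamics.

The present paper supplies both for the HN-GARCH model. Its contributions are as follows.
\begin{enumerate}
\item We bound the exact value from above in closed form whenever an explicit recursion is defined, which is always the case for $\gamma<0$. For $0<\gamma<1$ we characterize when the value is finite.
\item For a small long-run variance $\eps$ per period, under the scale and moment conditions (A1) and (A2) below, we solve the exact problem up to $O(T\eps^3)$ for every $\gamma<1$, $\gamma\ne0$. The constraints on the weights may bind. The strategy of EGZ attains this accuracy whenever it is admissible.
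\item If in addition the weights stay away from the constraints, we solve the exact problem to every order in $\eps$. We also compute the leading term of the loss of the best deterministic strategy. It shows that the independence of the optimal strategy from the variance, found by EGZ, fails in general for exact wealth.
\item For $\gamma<0$ and a horizon of a bounded number of mean-reversion times, a tiny cash reserve can replace the moment condition in the upper bounds. An example shows that without either of them the strategy of EGZ can be ruinous in the continuous-time limit.
\end{enumerate}

Section \ref{sec:set} describes the market and the method. Section \ref{sec:sol} contains the results, Section \ref{sec:num} evaluates them for daily parameters, and Section \ref{sec:con} concludes. The longer proofs are in the Appendix.

\section{Mathematical setting and outline of the method}\label{sec:set}

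Let $z_1,z_2,\dots$ be standard normal and adapted to a filtration $(\mathcal F_t)$, with $z_{t+1}$ independent of $\mathcal F_t$. The bank account grows by the factor $e^r$ per period. The log price of the stock follows
\[
X_t=X_{t-1}+r+\lambda h_t+\sqrt{h_t}\,z_t,\qquad
h_{t+1}=\omega+\beta h_t+\alpha\big(z_t-\theta\sqrt{h_t}\big)^2,
\]
where $\alpha>0$, $\beta,\omega\ge0$, and $h_1>0$ is given. The speed of mean reversion, assumed positive, and the long-run variance are
\[
\kappa=1-\beta-\alpha\theta^2,\qquad \eps=\frac{\alpha+\omega}{\kappa}.
\]

An $\mathcal F_t$-measurable fraction $\pi_t$ of wealth is held in the stock. The exact self-financing condition is
\begin{equation}\label{sfc}
V_{t+1}=e^rG_{t+1}V_t,\qquad G_{t+1}=1-\pi_t+\pi_t\exp\big(\lambda h_{t+1}+\sqrt{h_{t+1}}\,z_{t+1}\big),\qquad V_0>0.
\end{equation}
A strategy is admissible if wealth stays non-negative. The exponential in \eqref{sfc} has conditional support $[0,\infty)$, so admissibility is equivalent to $0\le\pi_t\le1$ a.s.\ for all $t<T$. We write $[a]_0^1=\min(1,\max(0,a))$.

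Fix $\gamma<1$, $\gamma\neq0$. Maximizing $\E[V_T^\gamma/\gamma]$ is the same as maximizing the certainty-equivalent excess log return
\[
\CE(\pi)=\frac1\gamma\log\E\prod_{t=1}^TG_t^\gamma .
\]
Let $\CE^*$ be its supremum over all admissible strategies, and let $\ell(\pi)=\CE^*-\CE(\pi)$. The WEL of $\pi$ is $1-e^{-\ell(\pi)}\le\ell(\pi)$.

For $2\alpha E<1$ put $s(E)=1/(1-2\alpha E)$ and
\begin{align}
\Psi(E,\pi)&=\beta E+\alpha(\theta-\gamma\pi)^2s(E)E+\gamma\lambda\pi+\tfrac12\gamma^2\pi^2\notag\\
&=(1-\kappa)E+\tfrac12s(E)(\gamma\pi-2\alpha\theta E)^2+\gamma\lambda\pi,\label{Psi}\\
\Lambda(E,\pi)&=\Psi(E,\pi)+\tfrac12\gamma s(E)\pi(1-\pi).\notag
\end{align}
In this notation the strategy of EGZ is given by $\tilde E_T=0$ and
\begin{equation}\label{egz}
\pt_t=\frac{\lambda+\frac12-2\alpha(\theta+\lambda+\frac12)\tilde E_{t+1}}{1-\gamma-2\alpha\tilde E_{t+1}},\qquad
\tilde E_t=\Psi(\tilde E_{t+1},\pt_t)+\tfrac12\gamma\pt_t(1-\pt_t).
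\end{equation}
We use the same formulas for $0<\gamma<1$.

Let $\LL^\pi f(h)=\E[G_{t+1}^\gamma f(h_{t+2})\mid h_{t+1}=h]$ for a fixed weight $\pi_t=\pi\in[0,1]$. The next lemma turns one GARCH period into a buy-and-hold period with a lognormal return. Its change of measure is the one behind the variance-dependent pricing kernel of Christoffersen, Heston and Jacobs (2013).

\begin{lem}\label{lem:tilt}
Let $2\alpha E<1$ and let $\xi$ be standard normal. Put $s=s(E)$, $x=sh$, $m=\lambda+\frac12-2\alpha(\lambda+\theta)E$ and
\[
g(\pi)=m\pi-\tfrac12(1-\gamma)\pi^2,\qquad Y=(m-\tfrac12)x+\sqrt x\,\xi,\qquad h'=\omega+\beta h+\alpha s(\xi-\theta\sqrt x)^2 .
\]
Then $\Lambda(E,\pi)=(\beta+\alpha\theta^2s)E+\gamma s\,g(\pi)$. For measurable $f$ of polynomial growth,
\begin{equation}\label{tilt}
\LL^\pi(e^{E\,\cdot}f)(h)=\sqrt s\,e^{\omega E+(\beta+\alpha\theta^2s)Eh}\,\E\big[(1-\pi+\pi e^Y)^\gamma f(h')\big].
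\end{equation}
Moreover,
\begin{equation}\label{sand}
h\min_{a\in[0,1]}\Lambda(E,a)\le\log\frac{\LL^\pi(e^{E\,\cdot})(h)}{\sqrt s\,e^{\omega E}}\le h\max_{a\in[0,1]}\Lambda(E,a),
\end{equation}
and the middle term equals $h\Lambda(E,\pi)$ if $\pi\in\{0,1\}$.
\end{lem}
\begin{proof} See Appendix \ref{app:1}. \end{proof}

By \eqref{sand}, an exponential-affine function bounds the exact value. We multiply this function by a polynomial in the variance and correct the polynomial repeatedly, gaining a factor $\eps$ in the Bellman equation each time. The corrections are explicit because HN-GARCH transitions preserve polynomials; see Augustyniak, Badescu and Zhang (2026) for a general study of that property. Verifying a formal expansion through its residual is a familiar method in continuous time (e.g.\ Fouque and Hu, 2017). The difficulty here is that the expansion fails when the variance is large, and such rare episodes can dominate expected utility. We control them with a drift inequality of the kind used by Meyn and Tweedie (1993), or with a cash reserve.

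\section{Solution of the exact portfolio problem}\label{sec:sol}

Subsection \ref{sec:main} states the solution. Subsection \ref{sec:ct} applies it to the continuous-time limit, and Subsection \ref{sec:loss} computes the losses of deterministic strategies.

\subsection{Main results}\label{sec:main}

Set $D_T=E_T=0$. For $t=T-1,\dots,0$, as long as $2\alpha E_{t+1}<1$, define $s_t=s(E_{t+1})$ and
\begin{equation}\label{rec}
\ph_t=\left[\frac{\lambda+\frac12-2\alpha(\lambda+\theta)E_{t+1}}{1-\gamma}\right]_0^1,\qquad
E_t=\Lambda(E_{t+1},\ph_t),\qquad D_t=D_{t+1}+\omega E_{t+1}+\tfrac12\log s_t .
\end{equation}
The first result needs no smallness assumption.

\begin{prop}\label{prop:bound}
\begin{itemize}
\item[(a)] If $\gamma<0$, then \eqref{rec} is defined for all $t$, and $E_t\le0$.
\item[(b)] Whenever \eqref{rec} is defined for all $t$, we have $\CE^*\le(D_0+E_0h_1)/\gamma$. If all $\ph_t$ lie in $\{0,1\}$, then $\ph$ attains this bound.
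\item[(c)] Let $0<\gamma<1$, $\bar E_T=0$ and $\bar E_t=\max\{\Lambda(\bar E_{t+1},0),\Lambda(\bar E_{t+1},1)\}$. Then $\CE^*<\infty$ if and only if $2\alpha\bar E_t<1$ for $t=T,\dots,1$.
\end{itemize}
\end{prop}
\begin{proof} See Appendix \ref{app:1}. \end{proof}

For a constant $K\ge1$ we consider three conditions.
\begin{itemize}
\item[(A1)] \emph{Scale.} $|\lambda|\le K$, $\ \eps\le K\kappa$ and $\eps/K\le h_1\le K\eps$.
\item[(A2)] \emph{Moments.} There is $b$ with $1/K\le\eps b\le K$, $\ 1-2\alpha b\ge1/K$ and $\max_{\pi\in[0,1]}\Lambda(b,\pi)\le(1-\kappa/K)b$.
\item[(A3)] \emph{Horizon.} $\gamma<0$ and $\kappa T\le K$.
\end{itemize}
Condition (A2) is an inequality for a quadratic in $\pi$. It holds for every $K\ge8$ once $\eps/\kappa$ is small in terms of $\gamma$ and a bound on $|\lambda|$. Indeed, $b=1/(8\eps)$ gives $2\alpha b\le\kappa/4$. Since $\alpha|\theta|\le\sqrt\alpha\le\sqrt{\eps\kappa}$, it follows that $\Lambda(b,\pi)/b\le1-3\kappa/4+O(\sqrt{\eps\kappa})$.

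To hold a strategy \emph{with reserve} means to leave the fraction $\delta=\exp(-(\log\eps)^2)$ of initial wealth in the bank account until $T$, and to follow the strategy with the rest.

The corrections to \eqref{rec} involve an auxiliary HN-GARCH process. We write $\Eh$ for the expectation when, starting from the same $h_1$,
\begin{equation}\label{aux}
h_{t+2}=\omega+\beta h_{t+1}+\alpha s_t\big(z_{t+1}-(\theta-\gamma\ph_t)\sqrt{s_th_{t+1}}\big)^2 .
\end{equation}
Its moments obey triangular linear recursions, and its persistence is $\rho_t=\beta+\alpha s_t^2(\theta-\gamma\ph_t)^2$. With $p_T=q_T=0$ define
\begin{align}
q_t&=\rho_t^2q_{t+1}-\tfrac14\gamma(1-\gamma)\ph_t^2(1-\ph_t)^2,\qquad
p_t=\rho_tp_{t+1}+\big(2\rho_t(\omega+3\alpha s_t)-4\alpha\beta s_t\big)q_{t+1},\label{pq}\\
\pi_t^{(1)}(h)&=\ph_t+\ph_t(1-\ph_t)\big(\ph_t-\tfrac12\big)h-\frac{2\alpha\theta}{1-\gamma}\Big(p_{t+1}+2q_{t+1}\big(\omega+3\alpha+(1-\kappa)h\big)\Big).\label{pi1}
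\end{align}
The second term of \eqref{pi1} is already present for constant variance, the case of Rogers (2001). The third term hedges future costs of discrete rebalancing. A sequence of functions $\pi_t(\cdot)$ is identified with the admissible strategy $[\pi_t(h_{t+1})]_0^1$.

\begin{thm}\label{thm:main}
Fix $\gamma<1$ with $\gamma\ne0$, $K\ge1$ and an integer $k\ge1$. There is $\eps_0>0$ such that the following holds for $\eps\le\eps_0$. The number $\eps_0$ and all implied constants depend only on $\gamma,K,k$.

Assume (A1), and assume (A2) or (A3). If (A2) is not assumed, the strategies below are held with reserve. Then \eqref{rec} is defined for all $t$, and:
\begin{itemize}
\item[(a)] The value of the exact problem is
\begin{equation}\label{val}
\CE^*=\frac{D_0+E_0h_1}{\gamma}-\frac{1-\gamma}4\sum_{t=0}^{T-1}\ph_t^2(1-\ph_t)^2\,\Eh[h_{t+1}^2]+O(T\eps^3),
\end{equation}
and $\ell(\ph)=O(T\eps^3)$. If the strategy $\pt$ of \eqref{egz} is admissible, then $\max_t|\pt_t-\ph_t|=O(\eps)$ and $\ell(\pt)=O(T\eps^3)$.
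\item[(b)] Suppose also that
\begin{equation}\label{int}
\sqrt\eps\le\ph_t\le1-\sqrt\eps\qquad\text{for all }t<T.
\end{equation}
Then $\ell(\pi^{(1)})=O(T\eps^5)$. More generally, there are polynomials $\pi_t^{(k)}$ and $P_0$, of degree bounded in terms of $k$, and numbers $c_t$ such that $\ell(\pi^{(k)})=O(T\eps^{2k+3})$ and
\[
\CE^*=\frac1\gamma\Big(D_0+E_0h_1+\sum_{t=0}^{T-1}\log(1+c_t)+\log\big(1+P_0(h_1/\eps)\big)\Big)+O(T\eps^{2k+3}).
\]
They are computed from \eqref{rec} by $2k+1$ linear backward recursions, given in Appendix \ref{app:corr}, which use only operations on polynomials and Gaussian moments.
\end{itemize}
\end{thm}
\begin{proof} See Appendices \ref{app:2}--\ref{app:main}. \end{proof}

The losses are measured against all admissible strategies, including path-dependent ones. Under (A2) the horizon is unrestricted. For comparison, the first term of \eqref{val} is $O(T\eps)$ and the second is $O(T\eps^2)$.

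\subsection{Continuous-time limit}\label{sec:ct}

Let $\Delta$ be the length of a period. As in EGZ, keep $\lambda$ fixed and scale the parameters towards the Heston model:
\begin{equation}\label{scal}
\alpha=\alpha_0\Delta^2,\quad\theta=\theta_0/\Delta,\quad\omega=\omega_0\Delta^2,\quad\kappa=\kappa_0\Delta,\quad h_1=v_0\Delta,\quad T=\lceil\tau/\Delta\rceil.
\end{equation}
Here $\alpha_0,\kappa_0,v_0,\tau>0$, $\omega_0\ge0$ and $\alpha_0\theta_0^2<1$. Put $\sigma=2\alpha_0\theta_0$.

\begin{cor}\label{cor:ct}
Let $\Delta\to0$ in \eqref{scal}. Suppose either that $\gamma<0$ and the strategies are held with reserve, or that for some $B>0$
\begin{equation}\label{ctM}
\max_{\pi\in[0,1]}\Big\{\tfrac12\sigma^2B^2-(\kappa_0+\gamma\sigma\pi)B+\gamma\big((\lambda+\tfrac12)\pi-\tfrac12(1-\gamma)\pi^2\big)\Big\}<0 .
\end{equation}
Then $\ell(\ph)=O(\Delta^2)$, and $\ell(\pt)=O(\Delta^2)$ if $\pt$ is admissible. Under \eqref{int}, $\ell(\pi^{(k)})=O(\Delta^{2k+2})$.
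\end{cor}
\begin{proof}
We have $\eps=(\alpha_0+\omega_0)\Delta/\kappa_0$. So (A1) holds with a fixed $K$, and so does (A3) if $\gamma<0$. For $b=B/\Delta$, \eqref{Psi} shows that $\Lambda(b,\pi)-b$ converges uniformly in $\pi$ to the expression in braces. Hence \eqref{ctM} gives (A2) for a large fixed $K$ and small $\Delta$. Now apply Theorem \ref{thm:main}.
\end{proof}

The next result shows that the moment condition and the reserve cannot both be dropped. That tail events can prevent expected utilities from converging along a diffusion approximation is known in another setting from Kreps and Schachermayer (2020).

\begin{prop}\label{prop:fail}
There is $A>0$ with the following property. Let
\[
\gamma=-1,\quad\lambda=-\tfrac14,\quad\beta=\omega=0,\quad\alpha=A^2/T^2,\quad\theta=(T-1)/A,\quad h_1=\eps .
\]
For large $T$, (A1) and (A3) hold with a fixed $K$, and $\pt$ is admissible. Its loss is $O(T^{-2})$ with reserve and at least $T/20-\log2$ without reserve. In particular, its WEL without reserve tends to $1$.
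\end{prop}
\begin{proof} See Appendix \ref{app:fail}. \end{proof}

The example uses a very large volatility of variance and is not meant as a calibration.

\subsection{Losses from deterministic strategies}\label{sec:loss}

Let $\nu_t$ be the slope of the affine function $\pi_t^{(1)}$, and put
\[
\Gamma_t(a)=\frac{1-\gamma}2\,\Eh\Big[h_{t+1}\big(a-\pi_t^{(1)}(h_{t+1})\big)^2\Big],\qquad a\in\mathbb R .
\]

\begin{thm}\label{thm:loss}
Assume (A1), (A2) and \eqref{int}, and let $\eps$ be small in terms of $\gamma$ and $K$. The implied constants below depend only on $\gamma$ and $K$.
\begin{itemize}
\item[(a)] If $\pi$ is deterministic and $\max_t|\pi_t-\ph_t|\le K\eps$, then $\ell(\pi)=\sum_{t<T}\Gamma_t(\pi_t)+O(T\eps^4)$.
\item[(b)] The infimum of $\ell(\pi)$ over all deterministic admissible strategies is
\[
\frac{1-\gamma}2\sum_{t=0}^{T-1}\nu_t^2\left(\Eh[h_{t+1}^3]-\frac{\Eh[h_{t+1}^2]^2}{\Eh[h_{t+1}]}\right)+O(T\eps^4).
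\]
\end{itemize}
\end{thm}
\begin{proof} See Appendix \ref{app:loss}. \end{proof}

After enlarging $K$, part (a) applies to $\pt$ whenever it is admissible. Part (b) shows that the exponent $3$ in Theorem \ref{thm:main} cannot be improved without reacting to the variance.

\begin{cor}\label{cor:sharp}
Assume (A1), $\alpha\ge\eps/K$ and $T\ge2$. Suppose that $\pi_M=(\lambda+\frac12)/(1-\gamma)$ lies in $(0,1)$ at distance at least $1/K$ from $\{0,\frac12,1\}$. There is $c=c(\gamma,K)>0$ such that, for $\eps$ small in terms of $\gamma$ and $K$, every deterministic admissible strategy has $\ell(\pi)\ge cT\eps^3$, whereas $\ell(\pi^{(1)})=O(T\eps^5)$.
\end{cor}
\begin{proof} See Appendix \ref{app:loss}. \end{proof}

\section{Numerical illustration}\label{sec:num}

EGZ work with $\gamma=-5$ and the daily parameters
\[
\alpha=3.660\cdot10^{-6},\quad\beta=0.9026,\quad\lambda=2.772,\quad\theta=128.4,\quad\omega=3.038\cdot10^{-9}.
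\]
These give $\kappa\approx0.03706$ and $\eps\approx9.88\cdot10^{-5}$. For $b=1/\eps$ we find $s(b)\approx1.080$ and
\[
\Lambda(b,\pi)/b\le\beta+\alpha(\theta+5)^2s(b)<0.973<1-\kappa/3\qquad(0\le\pi\le1).
\]
So (A1) and (A2) hold with $K=3$ when $h_1=\eps$.

In the last period $\ph\approx0.545$. At the stationary point of \eqref{rec} and \eqref{pq},
\[
E\approx-129.4,\qquad\ph\approx0.566,\qquad\rho\approx0.9655,\qquad q\approx6.68 .
\]
The slope of $\pi^{(1)}$ is then $\nu\approx0.0162-0.0020$, where the second number comes from the hedging term. The second term of \eqref{val} amounts to about $3\cdot10^{-7}$ per year. The corrections are thus very small at daily frequency, which agrees with the simulations of EGZ. These figures are values of the leading terms and not certified error bounds, since we have not computed $\eps_0$ or the implied constants.

\section{Conclusion}\label{sec:con}

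Under the conditions of Theorem \ref{thm:main}, the HN-GARCH portfolio problem stays tractable when wealth is exactly self-financing. A deterministic closed-form strategy loses $O(T\eps^3)$, and this order is sharp in general. Away from the constraints, polynomial feedback in the variance reaches any prescribed order. Proposition \ref{prop:fail} shows that some protection against episodes of large variance is needed. Higher orders at binding constraints, non-Gaussian innovations and several assets are not treated here.

\section*{References}
\begingroup\small
\setlength{\parindent}{0pt}\setlength{\parskip}{3pt}

Augustyniak, M., Badescu, A., Zhang, Z. (2026). Polynomial-preserving processes and volatility modelling in discrete time. arXiv:2611.10928.

B\"auerle, N., Urban, S.\,P., Veraart, L.\,A.\,M. (2012). The relaxed investor with partial information. \emph{SIAM Journal on Financial Mathematics} 3.

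Campbell, J.\,Y., Viceira, L.\,M. (1999). Consumption and portfolio decisions when expected returns are time varying. \emph{Quarterly Journal of Economics} 114, 433--495.

Christoffersen, P., Heston, S., Jacobs, K. (2013). Capturing option anomalies with a variance-dependent pricing kernel. \emph{Review of Financial Studies} 26.

Escobar-Anel, M., Gollart, M., Zagst, R. (2022). Closed-form portfolio optimization under GARCH models. \emph{Operations Research Perspectives} 9. arXiv:2109.00433.

Escobar-Anel, M., Kschonnek, M., Zagst, R. (2023). Mind the cap! Constrained portfolio optimisation in Heston's stochastic volatility model. arXiv:2306.11158.

Escobar-Anel, M., Spies, B., Zagst, R. (2021). Expected utility theory on general affine GARCH models. \emph{Applied Mathematical Finance} 28, 477--507.

Escobar-Anel, M., Spies, B., Zagst, R. (2024). Optimal consumption and investment in general affine GARCH models. \emph{OR Spectrum}, doi:10.1007/s00291-024-00749-z.

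Escobar-Anel, M., Yang, Y.-J., Zagst, R. (2025). Multivariate affine GARCH in portfolio optimization. Analytical solutions and applications. \emph{North American Journal of Economics and Finance}, 102376.

Fouque, J.-P., Hu, R. (2017). Asymptotic optimal strategy for portfolio optimization in a slowly varying stochastic environment. \emph{SIAM Journal on Control and Optimization} 55. arXiv:1603.03538.

Heston, S.\,L., Nandi, S. (2000). A closed-form GARCH option valuation model. \emph{Review of Financial Studies} 13, 585--625.

Kardaras, C., Platen, E. (2013). Multiplicative approximation of wealth processes involving no-short-sale strategies via simple trading. \emph{Mathematical Finance} 23. arXiv:0812.0033.

Kraft, H. (2005). Optimal portfolios and Heston's stochastic volatility model: an explicit solution for power utility. \emph{Quantitative Finance} 5, 303--313.

Kreps, D.\,M., Schachermayer, W. (2020). Convergence of optimal expected utility for a sequence of discrete-time markets. \emph{Mathematical Finance} 30.

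Merton, R.\,C. (1969). Lifetime portfolio selection under uncertainty: the continuous-time case. \emph{Review of Economics and Statistics} 51, 247--257.

Meyn, S.\,P., Tweedie, R.\,L. (1993). \emph{Markov Chains and Stochastic Stability}. Springer.

Mossin, J. (1968). Optimal multiperiod portfolio policies. \emph{Journal of Business} 41, 215--229.

Rogers, L.\,C.\,G. (2001). The relaxed investor and parameter uncertainty. \emph{Finance and Stochastics} 5, 131--154.

Samuelson, P.\,A. (1969). Lifetime portfolio selection by dynamic stochastic programming. \emph{Review of Economics and Statistics} 51, 239--246.

Temme, J. (2011). Power utility maximization in discrete-time and continuous-time exponential L\'evy models. arXiv:1103.5575.
\par\endgroup

\appendix
\section{Proofs}

\subsection{Proofs of Lemma \ref{lem:tilt} and Proposition \ref{prop:bound}}\label{app:1}

\begin{proof}[Proof of Lemma \ref{lem:tilt}]
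The formula for $\Lambda$ follows from $s=1+2\alpha sE$. By completing the square, the standard normal density times $\exp(\alpha E(z-\theta\sqrt h)^2)$ equals $\sqrt s\exp(\alpha\theta^2sEh)$ times the density of $(1-s)\theta\sqrt h+\sqrt s\,\xi$. Substituting this variable for $z$ gives \eqref{tilt}.

Let $\varphi(Y)=(1-\pi+\pi e^Y)^\gamma$ and $F(x)=\E\varphi(Y)$. Put $\bar\pi(Y)=\pi e^Y/(1-\pi+\pi e^Y)\in[0,1]$, so that $\varphi'=\gamma\bar\pi\varphi$ and $\bar\pi'=\bar\pi(1-\bar\pi)$. The heat equation gives
\begin{equation}\label{heat}
F'(x)=\E\big[(m-\tfrac12)\varphi'+\tfrac12\varphi''\big]=\gamma\,\E[g(\bar\pi)\varphi],\qquad F(0)=1 .
\end{equation}
Thus $F'/F$ lies between the minimum and the maximum of $\gamma g$ on $[0,1]$, which proves \eqref{sand}. If $\pi\in\{0,1\}$, then $\bar\pi\equiv\pi$ and $F'/F=\gamma g(\pi)$.
\end{proof}

Applying the heat equation once more to \eqref{heat} gives a formula that we need later:
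\begin{equation}\label{heat2}
F''(0)=\gamma^2g(\pi)^2+\gamma\pi(1-\pi)g'(\pi)^2-\tfrac12\gamma(1-\gamma)\pi^2(1-\pi)^2 .
\end{equation}

\begin{proof}[Proof of Proposition \ref{prop:bound}]
With $E=E_{t+1}$, the weight $\ph_t$ maximizes $g$ on $[0,1]$. It therefore minimizes $\Lambda(E_{t+1},\cdot)$ if $\gamma<0$ and maximizes it if $\gamma>0$.

(a) If $E_{t+1}\le0$, then $E_t\le\Lambda(E_{t+1},0)\le0$.

(b) By \eqref{sand}, $\gamma^{-1}\LL^\pi(e^{D_{t+1}+E_{t+1}\cdot})(h)\le\gamma^{-1}e^{D_t+E_th}$ for every $\pi\in[0,1]$. Equality holds if $\pi=\ph_t\in\{0,1\}$. Now condition successively on $\mathcal F_{T-1},\dots,\mathcal F_0$.

(c) The variable $G_t^\gamma$ is at most the sum of its values for the weights $0$ and $1$. Expanding the product shows that $\CE^*<\infty$ if and only if all $2^T$ deterministic $\{0,1\}$-valued strategies have finite utility. By Lemma \ref{lem:tilt}, the conditional value of such a strategy is exponential-affine, with a coefficient obtained by iterating $\Lambda(\cdot,\pi_t)$. Both $\Lambda(\cdot,0)$ and $\Lambda(\cdot,1)$ are non-decreasing. So the coefficient at time $t$ is at most $\bar E_t$, and one strategy attains $\bar E_t$. The condition is therefore sufficient. Suppose that, going backwards, it first fails at some $t\ge1$. Hold cash until $t$ and follow the maximizing strategy afterwards. Its utility is a positive multiple of $\E\exp(\bar E_th_{t+1})$, which is infinite because $2\alpha\bar E_t\ge1$.
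\end{proof}

\subsection{Bounds on the coefficients}\label{app:2}

From here to Appendix \ref{app:main} we assume (A1), and (A2) or (A3). We also allow $k=0$, which is used for part (a) of Theorem \ref{thm:main}. Condition \eqref{int} is assumed when $k\ge1$.

The letters $c,C,M$ denote positive constants that depend only on $\gamma,K,k$ and may change from line to line, and $\eps$ is small in terms of these. We write $v=h/\eps$ and $v_t=h_t/\eps$. All polynomials have bounded degree. The norm $\|P\|$ is the sum of the absolute values of the coefficients of $P$, with $v$ (not $h$) as the variable. For a polynomial, $O(a)$ means that its norm is at most $Ca$. We often use
\begin{equation}\label{size}
\alpha,\omega\le\eps\kappa,\qquad\alpha|\theta|\le\sqrt{\eps\kappa}\le C\kappa,\qquad \eps\le K\kappa,\qquad\kappa\le1 .
\end{equation}

\begin{lem}\label{lem:coef}
The recursion \eqref{rec} is defined for all $t$. We have $|E_t|\le C/\kappa$, $s_t=1+O(\eps)$, $\rho_t=1+O(\kappa)$ and
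\begin{equation}\label{contr}
\rho_t\rho_{t+1}\cdots\rho_{t+n-1}\le Ce^{-c\kappa n}.
\end{equation}
The number $m$ of Lemma \ref{lem:tilt}, for $E=E_{t+1}$, is bounded. Under (A2), $c/\eps\le b-E_t\le C/\eps$.
\end{lem}
\begin{proof}
If $\gamma<0$, then $E_t\le0$ and $s_t\le1$, so \eqref{Psi} gives $E_t\ge(1-\kappa)E_{t+1}-C$. Hence $-C/\kappa\le E_t\le0$.

If $\gamma>0$, then (A2) holds, and $\Lambda(\cdot,\pi)$ is convex and non-decreasing on $[0,b]$. Choose a constant $C_0>0$ with $\Lambda(0,\pi)\le C_0$ on $[0,1]$, and let $E^\circ=C_0/(C_0/b+\kappa/K)<b$. By convexity,
\[
\Lambda(E^\circ,\pi)\le(1-E^\circ/b)C_0+(1-\kappa/K)E^\circ=E^\circ .
\]
Since also $E_t\ge\Lambda(E_{t+1},0)$, induction gives $0\le E_t\le E^\circ\le C/\kappa$. Moreover $\kappa b\ge K^{-2}$, so $E^\circ\le(1-c)b$.

Together with \eqref{size}, this proves everything except \eqref{contr}. Under (A3), \eqref{contr} follows from $\rho_t\le1+C\kappa$ and $\kappa n\le K$. Under (A2), note that $\Psi(\cdot,\ph_t)$ is convex with derivative $\rho_t$ at $E_{t+1}$, and that $s(b)-s_t=O(\kappa)$. Therefore
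\[
\rho_t(b-E_{t+1})\le\Psi(b,\ph_t)-\Psi(E_{t+1},\ph_t)\le(1-\kappa/K)b-E_t+C\kappa\le(1-c\kappa)(b-E_t).
\]
Multiplying these inequalities gives \eqref{contr}.
\end{proof}

Let $\cA_tP(v)=\Eh[P(v_{t+2})\mid v_{t+1}=v]$ and $\cA_t^\circ P=\cA_tP-\cA_tP(0)$. By \eqref{aux} and \eqref{size},
\[
v_{t+2}=\rho_tv_{t+1}+O(\sqrt\kappa)\sqrt{v_{t+1}}\,z_{t+1}+O(\kappa)z_{t+1}^2+O(\kappa)
\]
with deterministic coefficients. So $\cA_tv^j$ equals $\rho_t^jv^j$ plus terms of lower degree that are $O(\kappa)$. In particular, $\cA_tP-P=O(\kappa\|P\|)$.

On polynomials vanishing at $0$, the operators $\cA_t^\circ$ are triangular matrices. Expand a product of $n$ of them. Each term contains a bounded number of off-diagonal factors, each $O(\kappa)$, separated by runs of diagonal factors to which \eqref{contr} applies. The norm of the product is thus at most $C(1+\kappa n)^Me^{-c\kappa n}$. After decreasing $c$,
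\begin{equation}\label{stab}
\|\cA_t^\circ\cdots\cA_{t+n-1}^\circ P\|\le Ce^{-c\kappa n}\|P\|\qquad\text{if }P(0)=0 .
\end{equation}

Given polynomials $e_t$ with $e_t(0)=0$ and $\|e_t\|\le\zeta$, define
\begin{equation}\label{lin}
Q_T=0,\qquad Q_t=\cA_t^\circ Q_{t+1}+e_t .
\end{equation}
By \eqref{stab} and by telescoping,
\begin{gather}
\|Q_t\|\le C\zeta\min(T,1/\kappa),\qquad\|Q_t-Q_{t+1}\|+|\cA_tQ_{t+1}(0)|\le C\zeta,\label{linb}\\
Q_0(v_1)+\sum_{t<T}\cA_tQ_{t+1}(0)=\sum_{t<T}\Eh\,e_t(v_{t+1}).\label{tele}
\end{gather}
If $e_t=v^j$ at a single date and $e_t=0$ at all others, then \eqref{stab} and \eqref{tele} show that $\Eh v_{t+1}^j\le C$ for each fixed $j$.

\subsection{Expansion of one period}

Fix $t$, drop it from the notation, and use the objects of Lemma \ref{lem:tilt} with $E=E_{t+1}$. Put $y=\sqrt x$, $v'=h'/\eps$, $N=2k+3$ and
\[
Z=(1-\pi+\pi e^Y)^\gamma e^{-\gamma xg(\ph)}.
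\]
Let $Z_N=\sum_{j<2N}Z^{(j)}y^j$ be the Taylor polynomial of $Z$ in $y$. Each $Z^{(j)}$ is a polynomial in $(\pi,\xi)$ with bounded coefficients, and its parity in $\xi$ is that of $j$. We have
\[
Z^{(0)}=1,\qquad Z^{(1)}=\gamma\pi\xi,\qquad\E Z^{(2)}=\gamma\big(g(\pi)-g(\ph)\big).
\]
For a polynomial $P$ define
\[
H_P(\pi,v)=\E\big[Z_N\,(1+P(v'))\big].
\]
The integrand is a polynomial in $(\pi,\sqrt v,\xi)$ that does not change under $(\sqrt v,\xi)\mapsto(-\sqrt v,-\xi)$. Hence $H_P$ is a polynomial in $(\pi,v)$.

We write $f\lesssim\zeta$ if $f\le C\zeta(1+v)^Me^{Ch}$ for all $v\ge0$. Every derivative of $\varphi$ of bounded order is at most $Ce^{|\gamma Y|}$ in absolute value. So $|Z-Z_N|\le Cy^{2N}(1+y+|\xi|)^{2N}e^{C(y|\xi|+y^2)}$, and for $\|P\|\le1$ and $\pi\in[0,1]$,
\begin{equation}\label{taylor}
\big|\E[Z(1+P(v'))]-H_P(\pi,v)\big|\lesssim\eps^N .
\end{equation}

\begin{lem}\label{lem:one}
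Let $e^\circ=-\frac14\gamma(1-\gamma)\ph^2(1-\ph)^2h^2$. Then
\begin{align}
H_0(\ph,\cdot)&=1+e^\circ+O(\eps^3),\qquad H_P(\ph,\cdot)-H_0(\ph,\cdot)=\cA P+O(\eps\kappa\|P\|),\label{H1}\\
H_P(\ph+d,v)&=H_P(\ph,v)+\gamma xJ_P(d),\qquad J_P(d)=g(\ph+d)-g(\ph)+d\,U_P(d,v).\label{H2}
\end{align}
Here $U_P$ is a polynomial in $(d,v)$ that depends affinely on $P$, with $U_0=O(\eps)$ and $U_P-U_0=O(\sqrt{\kappa/\eps}\,\|P\|)$. If $0<\ph<1$, then
\begin{equation}\label{H3}
U_P(0,v)=(1-\gamma)\ph(1-\ph)(\ph-\tfrac12)h+\E[\xi P(v')]/y+O(\eps^2+\kappa\|P\|).
\end{equation}
\end{lem}
\begin{proof}
Write $\bar g=g(\pi)-g(\ph)$. The polynomial $H_0=\E Z_N$ is a Taylor polynomial in $x=s\eps v$ of $F(x)e^{-\gamma xg(\ph)}$. By \eqref{heat} and \eqref{heat2},
\begin{equation}\label{H0}
H_0=1+\gamma x\bar g+\tfrac12\gamma x^2\Big(\gamma\bar g^2+\pi(1-\pi)g'(\pi)^2-\tfrac12(1-\gamma)\pi^2(1-\pi)^2\Big)+O(\eps^3).
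\end{equation}
Since $\ph(1-\ph)g'(\ph)=0$ and $s=1+O(\eps)$, the first formula in \eqref{H1} follows.

By \eqref{size}, $v'=v+\varsigma\sqrt{\kappa v}\,\xi+O(\kappa)$ with a bounded number $\varsigma$. The remainder is a linear combination of $1$, $v$ and $\xi^2$. Hence, as polynomials in $(\sqrt v,\xi)$,
\begin{equation}\label{Pv}
P(v')=P(v)+\varsigma\sqrt{\kappa v}\,\xi P'(v)+O(\kappa\|P\|).
\end{equation}
Insert this into $H_P-H_0=\sum_jy^j\E[Z^{(j)}P(v')]$. As $Z^{(2)}$ is even in $\xi$, the term $j=2$ is $\gamma x\bar gP(v)+O(\eps\kappa\|P\|)$. As $Z^{(3)}$ is odd, the term $j=3$ is $O(\eps^{3/2}\kappa^{1/2}\|P\|)$. The later terms are $O(\eps^2\|P\|)$. Since $\eps\le K\kappa$,
\begin{equation}\label{HP}
H_P-H_0=\E P(v')+\gamma\pi y\,\E[\xi P(v')]+\gamma x\bar gP(v)+O(\eps\kappa\|P\|).
\end{equation}
The transition \eqref{aux} is obtained from $h'$ by shifting $\xi$ by $\gamma\ph y$. In terms of the Hermite polynomials $\mathrm{He}_j$, this gives the finite sum
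\[
\cA P=\sum_{j\ge0}\frac{(\gamma\ph y)^j}{j!}\,\E[\mathrm{He}_j(\xi)P(v')].
\]
By \eqref{Pv} and orthogonality, the terms with $j\ge2$ are $O(\eps\kappa\|P\|)$. Comparing with \eqref{HP} at $\pi=\ph$ proves the second formula in \eqref{H1}.

The remainders in \eqref{H0} and \eqref{HP} are polynomials in $(\pi,v)$ that vanish at $v=0$. Their increments between $\ph$ and $\ph+d$ are thus divisible by $dv$. Dividing by $\gamma xd$ multiplies their norms by $O(1/\eps)$. This gives \eqref{H2} and the bounds on $U_P$, because $\E[\xi P(v')]/y$ is a polynomial in $v$ of norm $O(\sqrt{\kappa/\eps}\,\|P\|)$ and $\kappa/\eps\ge1/K$. Finally, if $0<\ph<1$ then $g'(\ph)=0$, and differentiating \eqref{H0} and \eqref{HP} at $\pi=\ph$ gives \eqref{H3}.
\end{proof}

\subsection{Construction of the corrections}\label{app:corr}

Let $\|P\|\le C\eps^2/\kappa$. Then $P=O(\eps)$ and $U_P=O(\eps)$. Define polynomials in $v$ by
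\[
d_0=0,\qquad d_{j+1}=d_j+\frac{J_P'(d_j)}{1-\gamma},\qquad\cM(P)=H_P(\ph+d_k,v),
\]
where the prime is the derivative in $d$. For $k\ge1$, condition \eqref{int} gives $J_P(d)=-\frac12(1-\gamma)d^2+dU_P$. So $(1-\gamma)d_{j+1}$ is the derivative of $dU_P$ at $d_j$, and induction yields
\begin{equation}\label{dk}
d_j=O(\eps),\qquad J_P'(d_j)=(1-\gamma)(d_{j+1}-d_j)=O(\eps^{j+1}).
\end{equation}
Now replace $P$ by $P+Q$, where $\|Q\|\le C\eps^2/\kappa$. Then $U_P$ and $d_k$ change by $O(\sqrt{\kappa/\eps}\,\|Q\|)$. Hence $xJ_P(d_k)$ changes by $O(\eps^2\sqrt{\kappa/\eps}\,\|Q\|)=O(\eps\kappa\|Q\|)$. For $k=0$ we have $J_P(d_0)=0$. In both cases Lemma \ref{lem:one} gives
\begin{equation}\label{Mlip}
\cM(0)=1+e^\circ+O(\eps^3),\qquad\cM(P+Q)=\cM(P)+\cA Q+O(\eps\kappa\|Q\|).
\end{equation}
At $v=0$, the polynomial $\cM(P)$ takes the value $1+\cA P(0)$.

We restore the time index. A \emph{family} is a sequence of polynomials $P=(P_t)_{t\le T}$ with
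\[
P_T=0,\qquad P_t(0)=0,\qquad\|P_t\|\le C\eps^2/\kappa,\qquad\|P_t-P_{t+1}\|\le C\eps^2 .
\]
For a family put $c_t=\cA_tP_{t+1}(0)=O(\eps^2)$. Its \emph{defects} and its \emph{value} are
\begin{align*}
\cD_t&=\cM_t(P_{t+1})-(1+c_t)(1+P_t),\\
\cS(P)&=D_0+E_0h_1+\sum_{t<T}\log(1+c_t)+\log(1+P_0(v_1)).
\end{align*}
Note that $\cD_t(0)=0$.

\begin{lem}\label{lem:corr}
Let $P$ be a family, and let $Q$ solve \eqref{lin} with $e_t(0)=0$ and $\|e_t\|\le\zeta\le C\eps^2$. Then $P+Q$ is a family with defects $\cD_t-e_t+O(\eps\zeta)$, and
\[
\cS(P+Q)=\cS(P)+\sum_{t<T}\Eh\,e_t(v_{t+1})+O(T\eps\zeta).
\]
\end{lem}
\begin{proof}
By \eqref{linb}, $P+Q$ is a family. Let $c_t'=\cA_tQ_{t+1}(0)=O(\zeta)$. By \eqref{Mlip}, the defect changes by
\[
(\cA_tQ_{t+1}-c_t'-Q_t)-c_tQ_t-c_t'(P_t+Q_t)+O(\eps\zeta)=-e_t+O(\eps\zeta).
\]
The value changes by $\sum_tc_t'(1+O(\eps))+Q_0(v_1)(1+O(\eps))$. Now use \eqref{linb} and \eqref{tele}.
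\end{proof}

Start from the zero family, whose defects are $e_t^\circ+O(\eps^3)$, and apply the lemma with $e_t=e_t^\circ$. Under \eqref{aux}, the conditional mean of $h_{t+2}$ is $\omega+\alpha s_t+\rho_th$ and its conditional variance is $2\alpha^2s_t^2+4\alpha s_t(\rho_t-\beta)h$. So the new family is $P_t^\circ=p_th+q_th^2$, with the coefficients \eqref{pq}. In particular $p_t=O(\eps/\kappa)$ and $q_t=O(1/\kappa)$. Its defects are $O(\eps^3)$, and $\cS(P^\circ)/\gamma$ equals the right-hand side of \eqref{val}.

Apply the lemma $2k$ more times, each time with $e_t$ equal to the current defect. The result is a family $P$ with
\begin{equation}\label{final}
\cD_t=O(\eps^{N}),\qquad P_t=P_t^\circ+O(\eps^3/\kappa).
\end{equation}
It provides $P_0$ and $c_t$ in Theorem \ref{thm:main}(b). For $k\ge2$ we set $\pi_t^{(k)}(h)=\ph_t+d_k(h/\eps)$, with $d_k$ computed from $P_{t+1}$.

For $k=1$ we use \eqref{pi1}. Gaussian integration by parts gives
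\[
\E[\xi P_{t+1}^\circ(v')]/y=-2\alpha\theta s_t\Big(p_{t+1}+2q_{t+1}\big(\omega+3\alpha s_t+(\beta+\alpha\theta^2s_t^2)h\big)\Big).
\]
Replacing $s_t$ by $1$ changes this by $O(\eps^2)$. Since $d_1=U_{P_{t+1}}(0,v)/(1-\gamma)$, formula \eqref{H3} shows that
\begin{equation}\label{d1}
\pi_t^{(1)}-\ph_t=d_1+O(\eps^2)\qquad\text{whenever }P_{t+1}=P_{t+1}^\circ+O(\eps^3/\kappa).
\end{equation}

\subsection{Verification}

The residual of a family in the exact Bellman equation is
\[
R_t(\pi,v)=\E[Z(1+P_{t+1}(v'))]-(1+c_t)(1+P_t(v)).
\]
Put $a_t=e^{D_t}\prod_{j=t}^{T-1}(1+c_j)$ and $u_t(h)=e^{E_th}(1+P_t(v))$. Then $a_Tu_T=1$, $a_0u_0(h_1)=e^{\cS(P)}$ and $a_{t+1}/a_t=1+O(\eps)$. By \eqref{tilt},
\begin{equation}\label{step}
\LL^\pi(a_{t+1}u_{t+1})=a_t\Big(u_t+e^{E_th}\frac{R_t(\pi,v)}{1+c_t}\Big).
\end{equation}

\begin{lem}\label{lem:ver}
Let $P$ be a family, let $\zeta=\eps^n$ with $3\le n\le N$, and let $\pi$ be admissible. The hypotheses below are required at $(\pi_t,v_{t+1})$, almost surely for all $t<T$.
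\begin{itemize}
\item[(a)] If $R_t/\gamma\lesssim\zeta$, then $\CE(\pi)\le\cS(P)/\gamma+CT\zeta$.
\item[(b)] If $-R_t/\gamma\lesssim\zeta$, then $\CE(\pi)\ge\cS(P)/\gamma-CT\zeta$. If (A2) is not assumed, this holds for $\pi$ with reserve.
\end{itemize}
\end{lem}

\begin{proof}[Proof under (A2)]
Let $\chi(h)=e^{bh}$. By \eqref{sand} and (A2), for all $\pi\in[0,1]$,
\[
(a_{t+1}/a_t)\,\LL^\pi\chi\le e^{\kappa(C-v/K^2)}\chi .
\]
Let $v_*=K^2(C+1)$. The right-hand side is at most $(1-\kappa/2)\chi$ for $v>v_*$, and at most $(1-\kappa/2)\chi+C\kappa$ for $v\le v_*$. By Lemma \ref{lem:coef}, $e^{E_th}\le e^{-cv}\chi$. So $u_t\ge-C\eps\chi$ everywhere, while $u_t\ge c$ for $v\le v_*$. Hence there is a constant $C_1$ such that, for all $v$,
\begin{equation}\label{drift}
(a_{t+1}/a_t)\,\LL^\pi\chi\le(1-\kappa/4)\chi+C_1\kappa u_t .
\end{equation}

Suppose $\pm R_t\lesssim\zeta$ for one choice of sign. Then $\pm e^{E_th}R_t/(1+c_t)\le C_2\zeta\chi$ for a constant $C_2$. Define $\phi_T=1$, $\psi_T=0$ and
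\[
\phi_t=\phi_{t+1}\pm C_1\kappa\psi_{t+1},\qquad\psi_t=(1-\kappa/4)\psi_{t+1}+C_2\zeta\phi_{t+1},\qquad\eta_t=\psi_t/\phi_t .
\]
If $\phi_{t+1}>0$ and $0\le C_1\eta_{t+1}\le1/8$, then $\phi_t\ge(1-\kappa/8)\phi_{t+1}$ and $0\le\eta_t\le(1-\kappa/8)\eta_{t+1}+2C_2\zeta$. Since $\zeta/\kappa$ is small, induction gives
\[
\phi_t>0,\qquad0\le\eta_t\le2C_2\zeta\min(T,8/\kappa),\qquad|\log\phi_0|\le CT\zeta .
\]
Let $f_t=a_t(\phi_tu_t\pm\psi_t\chi)$, so that $f_T=1$. By \eqref{step} and \eqref{drift}, $\pm\LL^{\pi_t}f_{t+1}\le\pm f_t$ at $h_{t+1}$. We may condition successively, because $|f_t|$ and $\LL^\pi\chi$ are bounded by multiples of $\chi$. This gives
\[
\pm\E\prod_{t=1}^TG_t^\gamma\le\pm f_0(h_1),\qquad f_0(h_1)=e^{\cS(P)}\phi_0\,(1+O(\eta_0))=e^{\cS(P)+O(T\zeta)} .
\]
Both claims follow.
\end{proof}

\begin{proof}[Proof under (A3)]
Now $\gamma<0$ and $T\zeta\le C\eps^2$. Fix an integer $M\ge1$ that bounds the exponent in the hypothesis and the degrees of the $P_t$. Put $\bar v=\eps^{-1/(2M)}$ and $w(v)=1+v^{2Mn+M+1}$. For $v>\bar v$ we have $\zeta w\ge v^{M+1}\ge1+|P_t|$. For $v\le\bar v$ we have
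\[
h\le1,\qquad|P_t(v)|\le C\sqrt\eps,\qquad|P_t(v)-P_{t+1}(v)|+\zeta(1+v)^M\le C\kappa .
\]

Let $v\le\bar v$. Then $\E Z\ge1$ by \eqref{heat}, and also $\E Z^2\le C$ and $|\E[\xi Z]|\le Cy$. The remainder in \eqref{Pv} has degree at most $2\deg P$ in $\sqrt v$. So for every polynomial $Q$ of bounded degree,
\[
\big|\E[Z(Q(v')-Q(v))]\big|\le C(\kappa+\sqrt{\eps\kappa})\|Q\|(1+v)^{\deg Q}\le C\kappa\|Q\|(1+v)^{\deg Q}.
\]
Let $I=1+P_t+R_t/(1+c_t)$. Taking $Q=P_{t+1}$ gives $I=(1+O(\kappa))(1+P_t)\E Z$. Taking $Q=w$ then gives
\begin{equation}\label{wI}
\frac{\E[Zw(v')]}{1+c_t}\le(1+C_3\kappa)\frac{I\,w}{1+P_t}\qquad(v\le\bar v).
\end{equation}
For a large constant $C_4$ define
\[
\eta_T=\zeta,\qquad\eta_t=(1+C_4\kappa)\eta_{t+1}+C_4\zeta,\qquad f_t^\pm=a_te^{E_th}(1+P_t\pm\eta_tw).
\]
Since $\kappa T\le K$, we have $\eta_0\le CT\zeta$, and so $f_0^\pm(h_1)=e^{\cS(P)+O(T\zeta)}$. Also $f_t^+\ge0$ everywhere, and $f_t^-\le0$ for $v>\bar v$.

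(a) Consider a point where $f_t^->0$. There $v\le\bar v$ and $I\ge1+P_t-C\zeta w$. By \eqref{tilt}, \eqref{step} and \eqref{wI},
\[
\LL^{\pi_t}f_{t+1}^-\ge a_te^{E_th}\,I\Big(1-(1+C_3\kappa)\frac{\eta_{t+1}w}{1+P_t}\Big)\ge f_t^-,
\]
because the bracket lies in $(0,1]$. Hence $\LL^{\pi_t}\max(f_{t+1}^-,0)\ge\max(f_t^-,0)$ at $h_{t+1}$. As $\max(f_T^-,0)\le1$, we obtain $\E\prod_tG_t^\gamma\ge f_0^-(h_1)$, which is the claim.

(b) For $v\le\bar v$ we have $I\le1+P_t+C\zeta(1+v)^M\le(1+C\kappa)(1+P_t)$. By \eqref{wI}, $\LL^{\pi_t}f_{t+1}^+\le f_t^+$ there. Let $\Omega_0=\{\max_{t\le T}v_t\le\bar v\}$. Since $f_t^+\ge0$ and $f_T^+\ge1$,
\[
\E\Big[1_{\Omega_0}\prod_tG_t^\gamma\Big]\le f_0^+(h_1).
\]
Lemma \ref{lem:tilt} with $\pi=0$ and $E=1/(8\eps)$ shows that $\exp(v_{t+1}/8-C\kappa t)$ is a supermartingale. The maximal inequality gives $\mathbb P(\Omega_0^c)\le Ce^{-\bar v/8}$. With reserve, $\prod_tG_t$ is replaced by $\delta+(1-\delta)\prod_tG_t$, and
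\[
\E\Big(\delta+(1-\delta)\prod_tG_t\Big)^\gamma\le(1-\delta)^\gamma f_0^+(h_1)+C\delta^\gamma e^{-\bar v/8}.
\]
Both $\delta$ and $\delta^\gamma e^{-\bar v/8}$ are $O(\zeta)$, and $|\cS(P)|\le C$ under (A3). So the right-hand side is at most $e^{\cS(P)+CT\zeta}$.
\end{proof}

\subsection{Proof of Theorem \ref{thm:main}}\label{app:main}

Write $J=J_{P_{t+1}}$ and $d=\pi-\ph_t$. By \eqref{taylor} and \eqref{H2}, every family satisfies
\begin{equation}\label{res}
\big|R_t(\pi,v)-\gamma x\big(J(d)-J(d_k)\big)-\cD_t(v)\big|\lesssim\eps^N\qquad(0\le\pi\le1).
\end{equation}

\emph{Part (a).} Take $k=0$ and the family $P^\circ$. For $\pi\in[0,1]$ we have $g(\pi)-g(\ph_t)\le-\frac12(1-\gamma)d^2$. Since $U_{P^\circ_{t+1}}=O(\eps)$, it follows that $J(d)\lesssim\eps^2$. Also $J(0)=0$. By \eqref{res}, $R_t/\gamma\lesssim\eps^3$ for all weights, and $|R_t|\lesssim\eps^3$ at $\ph_t$. Lemma \ref{lem:ver} gives \eqref{val} and $\ell(\ph)=O(T\eps^3)$.

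Now let $\pt$ be admissible. We show by backward induction that $|\tilde E_t-E_t|\le B\eps/\kappa$ for a suitable constant $B$. We write $O_B$ when the implied constant depends on $B$. Assume the bound at all dates after $t$. By \eqref{egz} and \eqref{size}, $\pt_t=m/(1-\gamma)+O_B(\eps)$. The point $m/(1-\gamma)$ is the unconstrained maximizer of $g$, and $\pt_t\in[0,1]$. Therefore
\begin{equation}\label{close}
\pt_t-\ph_t=O_B(\eps),\qquad0\le g(\ph_t)-g(\pt_t)=O_B(\eps^2).
\end{equation}
Between $E_{t+1}$ and $\tilde E_{t+1}$, the derivative of $\Psi(\cdot,\pt_t)$ is $\rho_t+O_B(\eps\kappa)$. Thus
\begin{align*}
\tilde E_t-E_t&=\Psi(\tilde E_{t+1},\pt_t)-\Psi(E_{t+1},\pt_t)+\tfrac12\gamma(1-s_t)\pt_t(1-\pt_t)+\gamma s_t\big(g(\pt_t)-g(\ph_t)\big)\\
&=\rho_t(\tilde E_{t+1}-E_{t+1})+O(\eps)+O_B(\eps^2).
\end{align*}
The same holds at all later dates. By \eqref{contr}, $|\tilde E_t-E_t|\le(C\eps+O_B(\eps^2))/\kappa$ with $C$ independent of $B$. The choice $B=2C$ closes the induction for small $\eps$. By \eqref{close}, $J(\pt_t-\ph_t)=O(\eps^2)$. So $|R_t|\lesssim\eps^3$ at $\pt_t$, and Lemma \ref{lem:ver}(b) applies.

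\emph{Part (b).} Take the family \eqref{final} and put $d^*=\pi_t^{(k)}-\ph_t$. Then $d^*=d_k+O(\eps^{k+1})$, by definition or by \eqref{d1}. By \eqref{dk},
\[
d^*=O(\eps),\qquad J'(d^*)=O(\eps^{k+1}),\qquad J(d^*)-J(d_k)=O(\eps^{2k+2}).
\]
Choose a large $M_0$ and a small $c_0>0$, and consider the set of $v$ with $\sqrt\eps(1+v)^{M_0}\le c_0$. On this set, \eqref{int} gives $\ph_t+d^*\in[0,1]$, and $J''\le-\frac12(1-\gamma)$ on $[-1,1]$. So for all $\pi\in[0,1]$,
\[
J(d)\le J(d^*)+J'(d^*)^2/(1-\gamma).
\]
Off this set, $|J(d)-J(d_k)|\le C(1+v)^M$ and $1\le(\sqrt\eps(1+v)^{M_0}/c_0)^{4k+4}$.

In both cases $J(d)-J(d_k)\lesssim\eps^{2k+2}$ for all $\pi\in[0,1]$, and $|J(d)-J(d_k)|\lesssim\eps^{2k+2}$ for $\pi=[\ph_t+d^*]_0^1$. By \eqref{res} and \eqref{final}, $R_t/\gamma\lesssim\eps^N$ for all weights, and $|R_t|\lesssim\eps^N$ along $\pi^{(k)}$. Lemma \ref{lem:ver} completes the proof. \qed

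\subsection{Proofs of Theorem \ref{thm:loss} and Corollary \ref{cor:sharp}}\label{app:loss}

\begin{proof}[Proof of Theorem \ref{thm:loss}]
Take $k=1$ and the family $P$ of \eqref{final}, so that $\CE^*=\cS(P)/\gamma+O(T\eps^5)$. Let $\pi$ be deterministic and admissible, and put $n_t(v)=\pi_t-\pi_t^{(1)}(\eps v)$. Suppose that numbers $\tau_t\in[0,1]$ satisfy $\tau_tn_t^2=O(\eps^2)$. Apply Lemma \ref{lem:corr} with
\[
e_t=-\tfrac12\gamma(1-\gamma)\tau_t\,h\,n_t^2=O(\eps^3).
\]
The family $P+Q$ has defects $-e_t+O(\eps^4)$ and satisfies \eqref{d1}. Its value is given by
\[
\cS(P+Q)/\gamma=\CE^*-\sum_t\tau_t\Gamma_t(\pi_t)+O(T\eps^4).
\]
For this family, $J(d)=-\frac12(1-\gamma)d^2+(1-\gamma)dd_1+d^2\,O(\eps)$. At $d=\pi_t-\ph_t$ we have $d-d_1=n_t+O(\eps^2)$ and $d=n_t+O(\eps)$. Using $\eps^2|n_t|\le\eps n_t^2+\eps^3$, we obtain
\[
\big|J(d)-J(d_1)+\tfrac12(1-\gamma)n_t^2\big|\le C(1+v)^M(\eps n_t^2+\eps^3).
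\]
Insert this into \eqref{res}, and use $\tau_tn_t^2=O(\eps^2)$ and $x-h=O(\eps^2)$. The result is
\begin{equation}\label{res2}
R_t/\gamma=-x(1-\tau_t)n_t^2\big(\tfrac12(1-\gamma)+r_1\big)+r_2,\qquad|r_1|\le C\eps(1+v)^M,\quad|r_2|\lesssim\eps^4 .
\end{equation}

(a) Here $n_t=O(\eps)$, so we may take $\tau_t=1$. Then $|R_t|\lesssim\eps^4$, and both parts of Lemma \ref{lem:ver} apply.

(b) The sum in the statement is $\sum_t\min_a\Gamma_t(a)$. The moments of $v_{t+1}$ under $\Eh$ are bounded. Moreover $\Eh v_{t+1}\ge c$ by induction, because $v_1\ge1/K$, $\rho_t\ge\max(0,1-C\kappa)$ and $\Eh v_{t+2}\ge\kappa/2+\rho_t\Eh v_{t+1}$. The minimizer of $\Gamma_t$ is therefore $\ph_t+O(\eps)$, and it lies in $[0,1]$ by \eqref{int}. Part (a), with a larger $K$, gives the upper bound for the infimum.

For the lower bound let $\pi$ be any deterministic admissible strategy. Choose $\tau_t\in[0,1]$ with $\tau_t\Gamma_t(\pi_t)=\min_a\Gamma_t(a)$. Write $n_t=\eps(\bar a-\nu_tv)$, where $|\nu_t|\le C$. Then
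\[
\tau_t\Eh\big[v_{t+1}(\bar a-\nu_tv_{t+1})^2\big]\le\nu_t^2\,\Eh v_{t+1}^3\le C .
\]
It follows that $\tau_t\bar a^2\,\Eh v_{t+1}\le C$, so $\tau_tn_t^2=O(\eps^2)$ as required. Where $C\eps(1+v)^M\le\frac12(1-\gamma)$, the first term of \eqref{res2} is non-positive. Elsewhere it is $\lesssim\eps^4$, because it is polynomially bounded and $1\le C\eps^4(1+v)^{4M}$ there. Hence $R_t/\gamma\lesssim\eps^4$, and Lemma \ref{lem:ver}(a) gives $\ell(\pi)\ge\sum_t\min_a\Gamma_t(a)-CT\eps^4$.
\end{proof}

\begin{proof}[Proof of Corollary \ref{cor:sharp}]
We have $\kappa\ge\alpha/\eps\ge1/K$. So $\eps/\kappa$ is small, and (A2) holds after enlarging $K$. By \eqref{size}, Lemma \ref{lem:coef} and $q_t=O(1/\kappa)$,
\[
\ph_t=\pi_M+O(\sqrt\eps),\qquad\nu_t=\pi_M(1-\pi_M)(\pi_M-\tfrac12)+O(\sqrt\eps).
\]
Thus \eqref{int} holds and $|\nu_t|\ge c$. Let $t\ge1$. Under \eqref{aux}, given $v_t$, the variable $v_{t+1}$ is a constant plus $\alpha s_{t-1}/\eps\ge c$ times the square of a normal variable with variance one. It therefore falls into any interval of length $l$ with probability at most $C\sqrt l$. For a small constant $l$, this gives $\Eh[v_{t+1}(v_{t+1}-a)^2]\ge l^3/2$ for all real $a$. Hence $\min_a\Gamma_t(a)\ge c\eps^3$ for $t\ge1$. Now apply Theorems \ref{thm:loss}(b) and \ref{thm:main}(b).
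\end{proof}

\subsection{Proof of Proposition \ref{prop:fail}}\label{app:fail}

Let $\mu=-\E[z_1\mid z_1\le2]>0$, and define $A$ by $A\mu(1-e^{-1/400})=10$. We have $\kappa=(2T-1)/T^2$ and $\eps=A^2/(2T-1)$. So (A1) and (A3) hold with $K=\max(A^2,2)$.

\emph{Step 1: $\frac18\le\pt_t\le1$ for large $T$.} If $\tilde E_{t+1}\le0$, then $\pt_t$ minimizes the convex quadratic $\Psi(\tilde E_{t+1},\pi)+\frac12\gamma\pi(1-\pi)$ over $\mathbb R$. Comparing with $\pi=0$ gives $\tilde E_t\le0$. Put $u=-2\alpha\theta\tilde E_{t+1}\ge0$. By \eqref{egz} and \eqref{Psi},
\[
\pt_t=\frac{\frac14+u+u/(4\theta)}{2+u/\theta},\qquad
\tilde E_t=(1-\kappa)\tilde E_{t+1}+\frac{(u-\pt_t)^2}{2(1+u/\theta)}+\frac{\pt_t^2}2-\frac{\pt_t}4 .
\]
Thus $\frac18\le\pt_t\le1$ as long as $u\le\frac74$. The last two terms add up to at least $-\frac1{32}$. So one backward step increases $u$ by at most $\alpha\theta/16=O(1/T)$. If $1\le u\le\frac74$, the term containing $(u-\pt_t)^2$ is at least $\frac9{128}-O(1/T)>\frac1{32}$, and $u$ does not increase. Since $u$ starts at $0$, it never exceeds $\frac74$.

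Hence $\pt$ is admissible, and Theorem \ref{thm:main}(a) gives the loss $O(T^{-2})$ with reserve.

\emph{Step 2: the loss without reserve.} The event $\Omega_1=\{z_t\le2\text{ for all }t\le T\}$ has probability at least $0.977^T$. Given $\Omega_1$, the $z_t$ are i.i.d.\ with mean $-\mu$. Since $\beta=\omega=0$, we have $\sqrt{h_{t+1}}\ge(1-1/T)\sqrt{h_t}-(A/T)z_t$, and so
\[
\sqrt{h_{t+1}}\ge-\frac AT\sum_{j=1}^t(1-1/T)^{t-j}z_j .
\]
Given $\Omega_1$, the right-hand side has mean $A\mu(1-(1-1/T)^t)$, which is at least $10$ for $t\ge T/400$. Its fourth central moment is $O(T^{-2})$. By Markov's inequality and a union bound, for large $T$ the conditional probability that $\sqrt{h_t}\ge9$ for all $T/200<t\le T$ is at least $\frac12$.

On $\Omega_1$ the excess log return is at most $-h_t/4+2\sqrt{h_t}\le4$, so $G_t\le e^4$. If also $\sqrt{h_t}\ge9$, it is at most $-9/4$, so $G_t\le1-\frac18(1-e^{-9/4})<0.9$. Therefore
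\[
\E\prod_{t=1}^TG_t^{-1}\ge\tfrac12\,(0.977)^T\,e^{-4T/200}\,(0.9)^{-199T/200}\ge\tfrac12e^{T/20}.
\]
Holding only cash shows that $\CE^*\ge0$. Hence $\ell(\pt)\ge T/20-\log2$. \qed

\end{document}
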